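# What Timing Can Implement under News Utility, and How Long It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with news utility cares about changes in her beliefs, so the timeline of a mechanism affects her incentives. We determine what a committed designer can implement if he may randomize and choose any finite timeline. Outcomes and types are finite, and agents are sophisticated and loss averse. Distinct types are behaviorally distinguishable, and an agent's best and worst outcomes are extreme in every dimension of her utility. Transfers are not needed.

A rule is ex post implementable if and only if a type who can secure a best outcome by lying also receives one by telling the truth. Three decision dates always suffice, two do not, and the delays cost nothing in equilibrium. With strict preferences the implementation is in dominant strategies. In particular, plurality voting can be made exactly strategy-proof.

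We then let the weight $\delta$ of news utility tend to zero, for deterministic rules and known parameters. Suppose types have distinct, strict von Neumann–Morgenstern preferences over at least three outcomes. Then the least number of delays for an implementable rule is zero, of order $\delta^{-1}$, or of order $\delta^{-3/2}$. The last case occurs exactly when some type can escape her worst outcome by lying. We also find the trade-off between delays and decisions, up to constants.

## 1 Introduction

Duraj (2018) shows that the timeline of a mechanism is a design variable when agents have the news utility of Kőszegi and Rabin (2009). He compares three timelines, each with a single report, and finds that delays can raise revenue and can also destroy the incentive compatibility of efficient rules. Two questions follow. What can be implemented when every timeline is available? And how long must the timeline be?

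This paper answers both questions for finite social choice problems. The starting point is that news about an option matters only to an agent who would use it. Suppose the designer collects reports and announces the outcome at once. He then reveals, slowly, whether an agent will be allowed to exchange that outcome for something else. The exchange is designed so that the reported type would refuse it. A truthful agent therefore never changes her belief about the outcome. A liar would accept, and she cannot commit to refusing. Her belief moves with every signal, and loss aversion makes each movement costly in expectation.

Theorem 1 shows that, under the assumptions below, this removes all incentive constraints but one. An agent who can secure her best outcome by lying cannot be tempted by any exchange, so she cannot be deterred. Every other lie can be deterred, at no cost on the equilibrium path. The designer needs only compact bounds on the behavioral parameters. For voting over strict rankings, the theorem replaces the impossibility result of Gibbard (1973) and Satterthwaite (1975) by a condition that plurality rule satisfies.

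Theorem 1 holds however weak news utility is, but weak news utility requires time. Theorem 2 measures how much, for deterministic rules and known parameters. Let $\delta$ be the weight of news utility, $T$ the number of delays and $D$ the number of decision dates. With distinct strict preferences over at least three outcomes, an implementable rule that is manipulable in the classical sense has one of two frontiers:
$$\delta^2\,TD\asymp 1\qquad\text{or}\qquad \delta^2\,TD^{1/3}\asymp 1 .$$
The second applies exactly when a type who is assigned her worst outcome could do better by lying. The lower bounds hold for all finite mechanisms. Taking $D=T$ gives the orders $\delta^{-1}$ and $\delta^{-3/2}$.

Subsection 1.1 describes preferences and Subsection 1.2 discusses earlier work. Section 2 contains the characterization and Section 3 the bounds on the timeline. Proofs are in the appendices.

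### 1.1 Preferences

**Intrinsic utility.** The set $X$ of outcomes is finite. We identify an outcome with the lottery concentrated on it. Intrinsic utility is a nonconstant function $u=u^1+\dots+u^H$ on $X$, with one summand for each dimension in which news is felt. Duraj has $H=2$, for the good and for money. Outcomes that maximize $u$ are *best*, and those that minimize it are *worst*. The following is assumed throughout.

**Assumption (E).** Best outcomes maximize every $u^h$, and worst outcomes minimize every $u^h$.

This is automatic if $H=1$. It also holds if $X$ is a product and the dimensions depend on different factors.

**News utility.** Let $Q^h_\pi$ be the quantile function of $u^h$ under the lottery $\pi$. A change of belief from $\pi$ to $\pi'$ yields
$$\mathcal N(\pi'|\pi)=\sum_h\mu^h\int_0^1\xi^h\big(Q^h_{\pi'}(p)-Q^h_\pi(p)\big)\,dp,\qquad \xi^h(y)=\min\{y,\lambda^hy\},$$
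where $\mu^h>0$ and $\lambda^h>1$. A *preference* consists of the $u^h,\mu^h,\lambda^h$ and a pre-mechanism belief $F_0$. Put $\Lambda^h=\mu^h(\lambda^h-1)$. For $d\in\mathbb R^X$ with coordinates summing to zero, define the seminorm
$$\|d\|=\tfrac12\sum_h\Lambda^h\int_{\mathbb R}|d(u^h>z)|\,dz ,$$
where $d(u^h>z)$ is the sum of $d(x)$ over the outcomes with $u^h(x)>z$.

**Decision procedure.** There are dates $0,\dots,T$, separated by $T$ delays. At each date the agent sends a message and then receives a signal. The last signal reveals the outcome. A *plan* specifies a message at each history, and $\pi_t$ denotes her belief about the outcome at the end of date $t$, given her plan.

At date 0 she feels the surprise $\mathcal N(\pi_0|F_0)$. At a later date she compares her belief after the signal with the belief induced by the message she actually sent. Her own choices thus produce no news. A plan is *consistent* if each self maximizes expected intrinsic utility plus current and future news utility, taking later choices as given. There is no discounting, and the agent does not randomize.

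These are Duraj's Assumptions 1–4, applied to any number of dates. His timeline A has $T=0$. In his timeline B only the realization is delayed, and in his timeline C the report is delayed too.

By Lemma 1 in Appendix A, a message at date $t\ge1$ that induces the belief $\pi_{t-1}$ has *value*
$$V=u\cdot\pi_{t-1}-\mathbb E\sum_{s=t}^T\|\pi_s-\pi_{s-1}\|. \tag{1}$$
The value of a history is that of the planned message there, or $u(x)$ if the history ends in $x$. The date-0 self maximizes $\mathbb E[V+\mathcal N(\pi_0|F_0)]$, where $V$ is the value at the end of date 0. We call this her *payoff*. If she becomes certain of $x$ at date 0, her payoff is
$$w(x)=u(x)+\mathcal N(x|F_0).$$

### 1.2 Related Literature

Three recent papers show that dynamic mechanisms are very powerful once expected utility fails. Ahn, Zhang and Zhang (2026) study the sale of an object to one buyer. They approximately implement any allocation probability rule and any division of the surplus. They also show that, with a fixed number of stages, the gain vanishes as the buyer approaches risk neutrality. Zhang and Zhang (2026) trace approximate full surplus extraction to first-order risk aversion, and give an example with news utility. Rivera Mora and Strack (2025) elicit private information without rents from agents who reduce compound lotteries and dislike mixtures of indifferent lotteries. Their environments include several agents and settings without money.

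The insight that dynamic randomization can largely remove incentive constraints belongs to these papers. The upper bounds in Section 3 use two of their ideas: repeated reports that expose only liars to risk, and mixing between lotteries that a type values equally. What we add is an exact characterization of implementable rules under news utility, which violates the reduction of compound lotteries. We also show that three decisions suffice, and we give matching upper and lower bounds on the length of the mechanism. We know of no earlier matching bounds of this kind.

Several other tools have precedents. Galperti (2015) and Yu (2020) screen time-inconsistent agents with unused options. Sophisticated selves preempt one another in O'Donoghue and Rabin (1999). Moore and Repullo (1988) check a claim by a later binary choice, and Abreu and Matsushima (1992) use menus of lotteries that separate types.

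Aversion to piecemeal information is due to Kőszegi and Rabin (2009). Ely, Frankel and Kamenica (2015) design belief paths for an audience that enjoys their movement. The $\sqrt T$ growth of the variation of a bounded martingale is due to Mertens and Zamir (1977), and the entropy argument in Lemma 3 follows Neyman (2013). Finally, Dreyfuss, Heffetz and Rabin (2022) show that loss aversion can induce misreports in strategy-proof mechanisms. Here it prevents misreports under rules that are not strategy-proof.

## 2 Implementation with an arbitrary timeline

### 2.1 Set Up

There are $n$ agents, and agent $i$ has a finite set $\Theta_i$ of types. Each type $\theta_i$ comes with a nonempty compact set $P(\theta_i)$ of preferences. The agent knows her type and her preference, while the designer knows only the sets. For example, a type can be a ranking of $X$, with cardinal utilities and loss aversion known only up to bounds.

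**Assumption (I).** Preferences of the same type have the same best outcomes. If two preferences belong to different types of an agent, there is no $\kappa>0$ such that $u'\cdot d=\kappa\,u\cdot d$ and $\|d\|'=\kappa\|d\|$ for all zero-sum $d$.

By (1), the second part excludes only types whose selves after date 0 have the same objective. It holds if types differ in their intrinsic preferences over lotteries. With $H=1$, it also holds if they differ only in $\Lambda$.

A *rule* is a map $f:\prod_i\Theta_i\to\Delta(X)$. A *mechanism* specifies, for each date, finite sets of messages and a random draw of private signals from finite sets. The draw may depend on the whole history, and the designer is committed to it. The *decision dates* are date 0 and all dates at which some agent may have more than one message. Given a belief about the others' strategies, an agent faces a decision tree as in Subsection 1.1.

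A mechanism implements $f$ *ex post* if each preference of each agent can be assigned a pure strategy with two properties. At every profile of preferences, each agent's strategy is a consistent plan against the strategies of the others. Moreover, the outcome has distribution $f(\theta)$, where $\theta$ is the profile of types. The implementation is in *dominant strategies* if these strategies are consistent plans against every belief about the others' strategies.

### 2.2 Incentive Compatibility

**Condition (BO).** For all $i,\theta_i,\theta_i',\theta_{-i}$: if $f(\theta_i',\theta_{-i})$ is concentrated on best outcomes of $\theta_i$, then so is $f(\theta_i,\theta_{-i})$.

**Theorem 1.** *Assume (E) and (I).*

*1) A rule is ex post implementable if and only if it satisfies (BO).*

*2) Such a rule can be implemented with three decision dates. In equilibrium the outcome is announced at date 0, and no agent receives news afterwards.*

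*3) This implementation is in dominant strategies if every type has a single best outcome. The same holds if no lottery $f(\theta_i',\theta_{-i})$ is concentrated on best outcomes of a type $\theta_i\ne\theta_i'$.*

Condition (BO) involves neither cardinal utilities nor behavioral parameters. By part 2), each agent's payoff is $\mathbb E_{x\sim f(\theta)}w(x)$, as in timeline A under complete information. Participation is therefore as attractive as under complete information. No other way of delivering $f(\theta)$ gives more: each $\xi^h$ is superadditive, so total news utility along a path ending in $x$ is at most $\mathcal N(x|F_0)$.

The three decisions have different roles. The first is the report. The second, reached only with some probability, is a chance to claim another type and receive that type's best outcome with probability close to one. The third, reached rarely, is a binary choice that tests the new claim. The designer reveals slowly whether each of the last two choices will be available. Suspense before the third decision deters false claims at the second. Suspense before the second deters false reports at the first.

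**Proposition 1.** *There is an environment satisfying (E) and (I), and a rule satisfying (BO), that cannot be implemented ex post with two decision dates.*

In Kőszegi and Rabin (2009), unlike in Duraj (2018), a deviation from one's plan is itself news. The date-$t$ self compares $\pi_t$ with the belief inherited from date $t-1$, whichever message she sends. Call a plan a *personal equilibrium* if it is consistent under this convention. For voting problems the convention makes no difference.

**Proposition 2.** *Let $H=1$. Suppose the preferences of each type share a strict ranking of $X$, and different types of an agent have different rankings. Then Theorem 1 holds with personal equilibria in place of consistent plans.*

### 2.3 Voting and public good provision

**Example 1.** Let $H=1$, let the types be all strict rankings, and let $f$ be plurality rule with a fixed tie-breaking order. If a voter's favorite wins when she votes for someone else, it also wins when she votes for it. So (BO) holds, and plurality rule is exactly implementable in dominant strategies, under either convention.

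For any rule $f$, the mixture $(1-\varepsilon)f+\varepsilon\,\mathrm{Unif}(X)$ with $\varepsilon\in(0,1)$ is never concentrated on best outcomes. Hence every rule is arbitrarily close to one that is implementable in dominant strategies.

**Example 2.** Consider a finite version of Duraj's multi-agent model. An outcome consists of an allocation $a$ and a payment $t_i$ for each agent, taken from a finite grid. The dimensions are $\theta_iv_i(a)$ and $-t_i$, with $v_i$ nonconstant. Assumptions (E) and (I) hold.

If the grid contains a payment below all those used by $f$, then $f$ never selects a best outcome. Every such rule is implementable in dominant strategies. This includes efficient provision of a public good with any prescribed sharing of its cost. Duraj shows that efficient provision can fail to be incentive compatible in timelines B and C when loss aversion is strong. With finitely many types, a longer timeline implements it for every degree of loss aversion and every number of agents.

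## 3 The shortest timeline

### 3.1 Set Up

In this section each type has a single preference and $f$ is deterministic. We replace every $\mu^h$ by $\delta\mu^h$ and let $\delta\to0$, holding everything else fixed. The next assumption implies (I).

**Assumption (R).** Every intrinsic utility takes at least three values. No two types of an agent have intrinsic utilities related by a positive affine transformation.

We use three properties of a rule.

- It is *manipulable* if $u_{\theta_i}(f(\theta_i',\theta_{-i}))>u_{\theta_i}(f(\theta))$ for some $i,\theta,\theta_i'$.
- It is *manipulable at the bottom* if this happens with $f(\theta)$ worst for $\theta_i$.
- It *avoids the bottom* if $f(\theta)$ is never worst for $\theta_i$ when $f(\cdot,\theta_{-i})$ is nonconstant.

If each type has a single worst outcome, exactly one of the last two properties holds.

### 3.2 Timeline Optimality

**Theorem 2.** *Assume (E) and (R), and let $f$ be a deterministic rule satisfying (BO). There are constants $c,C>0$, depending on the environment, such that the following holds for all small $\delta$.*

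*1) If $f$ is manipulable, every mechanism that implements it ex post with $T$ delays and $D$ decision dates has $\delta^2TD\ge c$. If $f$ avoids the bottom, it is ex post implementable with at most $T$ delays and $D$ decision dates whenever*
$$T\ge D\ge C\quad\text{and}\quad\delta^2TD\ge C .$$

*2) If $f$ is manipulable at the bottom, every such mechanism has $\delta^2TD^{1/3}\ge c$. In all cases, $f$ is ex post implementable with at most $T$ delays and $D$ decision dates whenever*
$$T\ge D\ge C\quad\text{and}\quad\delta^2TD^{1/3}\ge C .$$

Every mechanism has $D\le T+1$, and we may take $D=T$ in the upper bounds. If intrinsic preferences are strict, then $w$ and $u$ rank outcomes alike for small $\delta$, so a rule that is not manipulable needs no delay. This gives a complete classification.

**Corollary 1.** *Assume (E) and (R), and let all intrinsic preferences over $X$ be strict. For small $\delta$, the least number of delays that implements a deterministic rule ex post is as follows.*

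| Rule | Delays |
|---|---|
| Not manipulable | $0$ |
| Satisfies (BO); manipulable, but not at the bottom | $\Theta(\delta^{-1})$ |
| Satisfies (BO); manipulable at the bottom | $\Theta(\delta^{-3/2})$ |
| Violates (BO) | No finite number |

The exponents have the following explanation. Suspense without decisions costs at most order $\delta\sqrt T$, because beliefs form a bounded martingale. With decisions the designer can do better. He offers a liar a slightly worse outcome today as an escape from tomorrow's news. Tomorrow's self faces a similar offer, and so on. Each round lowers the liar's value by order $\delta$, so order $\delta^{-1}$ rounds remove a fixed gain.

Near the worst outcome this process slows down, since each round removes only a fraction of order $\delta$ of the remaining value. After $T$ rounds a value $p$ remains, with $\log(1/p)$ of order $\delta T$. A type who is assigned her worst outcome would still lie to obtain it. Suspense about an event of probability $p$ can cost order $\delta p\sqrt{T\log(1/p)}$. This exceeds $p$ once $\delta^3T^2$ is large.

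**Example 3.** Plurality rule with $n\ge3$ voters and at least three alternatives is manipulable at the bottom. Let $x,y,z$ be the first three alternatives in the tie-breaking order, and consider a voter whose favorite is $z$. For odd $n$, let the others split equally between $x$ and $y$, and let her rank $x$ last. For even $n$, let them split between $x$ and $y$ with $y$ one vote ahead, and let her rank $y$ last. In both cases her worst alternative wins, and she can prevent this by lying. Truthful plurality voting therefore takes $\Theta(\delta^{-3/2})$ delays.

In Example 2, suppose the grid extends beyond the payments used by $f$ in both directions. Then $f$ avoids the bottom, so a manipulable deterministic rule takes $\Theta(\delta^{-1})$ delays.

## 4 Conclusions

In the finite environments studied here, a designer who controls the timeline faces a single incentive constraint, and it concerns best outcomes. When news utility is weak, the time he needs depends on worst outcomes. The classical theory is recovered for manipulable rules whenever $\delta^2TD$ is small.

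The results rely on commitment, on sophistication, and on agents attending to the signals they are sent. We have not treated exact implementation on a connected continuum of types. The lower bounds and the fast mechanisms of Section 3 use Duraj's convention, and the mechanisms require known parameters. Whether the same exponents hold for personal equilibria, or for unknown parameters, remains open.

## Appendix A: Auxiliary Results

**Lemma 1.** *Let $\bar x$ be a best and $\underline x$ a worst outcome, and let $\pi,\pi',F$ be lotteries.*

*1) $\mathcal N(\pi'|\pi)=\sum_h\frac12\mu^h(1+\lambda^h)\,u^h\cdot(\pi'-\pi)-\|\pi'-\pi\|$. Hence $\mathbb E\,\mathcal N(\pi'|\pi)=-\mathbb E\|\pi'-\pi\|$ if $\mathbb E\pi'=\pi$.*

*2) $\|d\|\ge\frac12\min_h\Lambda^h\,|u\cdot d|$.*

*3) $\mathcal N(\underline x|F)\le\mathcal N(\pi|F)\le\mathcal N(\bar x|F)$, and $\mathcal N(\pi|F)-\mathcal N(\underline x|F)\le\max_h(\mu^h\lambda^h)\,(u\cdot\pi-\min u)$.*

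*4) A lottery $\pi$ resolved at a single date has value $U(\pi)=u\cdot\pi-\omega(\pi)$, where*
$$\omega(\pi)=\sum_h\Lambda^h\int\pi(u^h>z)\,\pi(u^h\le z)\,dz=\sum_{x,x'}\pi(x)\pi(x')\|x-x'\| .$$

**Proof.** For 1), write $\xi^h(y)=\frac{1+\lambda^h}2y-\frac{\lambda^h-1}2|y|$. The area between two quantile functions equals the area between the corresponding distribution functions. Part 2) follows from $u^h\cdot d=\int d(u^h>z)\,dz$. For 3), Assumption (E) gives $u^h(\underline x)\le Q^h_\pi\le u^h(\bar x)$, and $\xi^h$ is increasing and $\lambda^h$-Lipschitz. For 4), note that $\mathbb E|I-p|=\mathbb E|I-I'|=2p(1-p)$ for independent Bernoulli variables $I,I'$ with mean $p$. Apply this to each event $\{u^h>z\}$. ∎

**Problems.** A *problem* $G$ is a finite decision tree for one agent that begins after date 0. An outcome is a problem. So is a choice among finitely many problems, which takes one date with no signal. In our constructions ties are broken by a fixed order, so all copies of a problem are played alike. For a given preference, $\pi(G)$ is the resulting lottery and $V(G)\le u\cdot\pi(G)$ is the value. Inserting idle dates changes neither.

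**Suspense.** Fix $p\in(0,1)$, $\gamma\in(0,1]$ and an integer $S\ge1$. The *$(p,\gamma,S)$-suspense between $G_0$ and $G_1$* is the following problem. Start from $p_0=p$. At each of $S$ dates announce
$$p_t=p_{t-1}\pm\gamma p_{t-1}(1-p_{t-1}),$$
with equally likely signs. At the last of these dates, also announce $I\in\{0,1\}$, which equals 1 with probability $p_S$. Then continue with $G_I$.

**Lemma 2.** *There is a number $\tau\ge\gamma Sp\,(1-pe^{\gamma^2S})$ such that, for every preference, this suspense has*
$$\pi=(1-p)\pi(G_0)+p\,\pi(G_1),\qquad V=(1-p)V(G_0)+pV(G_1)-\tau\|\pi(G_1)-\pi(G_0)\| .$$

**Proof.** The belief moves along the segment from $\pi(G_0)$ to $\pi(G_1)$. By (1), the formulas hold with $\tau$ equal to the expected total variation of $p_0,\dots,p_{S-1},I$. Jensen's inequality for the last step gives $\tau\ge\gamma\sum_{t<S}(p-\mathbb Ep_t^2)$. Finally $\mathbb Ep_t^2\le(1+\gamma^2)\mathbb Ep_{t-1}^2$, so $\mathbb Ep_t^2\le p^2e^{\gamma^2S}$. ∎

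A *fair suspense of length $S$* has $p=\frac12$ and $\gamma=1/(2\sqrt S)$. It satisfies $\tau\ge\sqrt S/12$.

**Lemma 3.** *Let $p_0,\dots,p_S$ be a $[0,1]$-valued martingale with $p_0$ constant. For every $r\in(0,1]$,*
$$\mathbb E\sum_{t=1}^S|p_t-p_{t-1}|\le\sqrt{2S}\Big(2r+\sqrt{\log(1/r)}\;\mathbb E(p_S-r)^+\Big).$$

**Proof.** Pinsker's inequality states that $\mathbb E|Z-z|\le\sqrt{2z\,\mathbb E[Z\log(Z/z)]}$ for $Z\ge0$ with mean $z>0$. Apply it conditionally to each step, and then use the Cauchy–Schwarz inequality. The logarithmic terms telescope, so
$$\mathbb E\sum_t|p_t-p_{t-1}|\le\sqrt{2Sp_0}\,\sqrt{\mathbb E[p_S\log p_S]-p_0\log p_0}\le\sqrt{2S}\;p_0\sqrt{\log(1/p_0)}. \tag{2}$$

Now split $p_t$ into the martingales with terminal values $\min\{p_S,r\}$ and $(p_S-r)^+$. The first is $r$ times a $[0,1]$-valued martingale. Since $s\sqrt{\log(1/s)}\le1$ on $[0,1]$, its variation is at most $r\sqrt{2S}$. Let $e$ be the mean of the second. Then
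$$e\sqrt{\log(1/e)}\le e\sqrt{\log(1/r)}+e\sqrt{\log^+(r/e)}\le e\sqrt{\log(1/r)}+r,$$
and (2) completes the proof. ∎

## Appendix B: Proofs for Section 2

**Lemma 4.** *Assume (E) and (I). Fix an agent, one of her types $\theta$, an outcome $x$ and $M>0$. There is a problem with two choice dates such that:*

*a) every preference in $P(\theta)$ obtains $x$ for sure;*

*b) every preference of another type, for which $x$ is not best, has value at most $-M$.*

**Proof.** *Step 1: tests.* Take two preferences of different types, and mark the second by primes. We claim there are problems $A_0,A_1$ without choices such that
$$V(A_0)>V(A_1),\qquad V'(A_1)>V'(A_0),\qquad\|\pi(A_1)-\pi(A_0)\|'>0. \tag{3}$$

Let $y$ be the uniform lottery. Given a finite list $\mathbf d=(d_0;d_1,\dots,d_m)$ of zero-sum vectors and a small $\varepsilon>0$, consider the following problem. The belief starts at $y+\varepsilon d_0$ and moves by $\pm\varepsilon d_l$ at the $l$-th date, with equally likely signs. The outcome is then drawn from the current belief. Since $U$ is a polynomial, the value is
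$$U(y)+\varepsilon\ell(\mathbf d)+O(\varepsilon^2),\qquad\text{where }\ \ell(\mathbf d)=\nabla U(y)\cdot d_0-\sum_{l\ge1}\|d_l\| .$$

Lists can be multiplied by positive numbers. They can be added by summing their first entries and concatenating the rest. Hence the pairs $\big(\ell(\mathbf d)-\ell(\mathbf e),\,\ell'(\mathbf d)-\ell'(\mathbf e)\big)$ form a linear subspace of $\mathbb R^2$. For every zero-sum $d$, this subspace contains $(\|d\|,\|d\|')$ and $(\nabla U(y)\cdot d,\nabla U'(y)\cdot d)$. Some $d$ has $u\cdot d\ne0$ and $u'\cdot d\ne0$, so by Lemma 1 the subspace contains a point with two positive coordinates.

Suppose the subspace is a line, of slope $\kappa>0$. Then $\|\cdot\|'=\kappa\|\cdot\|$, so $\omega'=\kappa\omega$ by Lemma 1. The equality $\nabla U'(y)\cdot d=\kappa\nabla U(y)\cdot d$ now gives $u'\cdot d=\kappa\,u\cdot d$. This contradicts (I).

The subspace is therefore $\mathbb R^2$. Choose $\mathbf d,\mathbf e$ that give the pair $(1,-1)$, and perturb $d_0$ slightly so that $u'\cdot(d_0-e_0)\ne0$. For small $\varepsilon$, the two problems satisfy (3).

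*Step 2: offers.* By compactness and (I), there is $g>0$ such that $\max u-u(x')\ge g$ for all preferences of the agent and all their non-best outcomes $x'$. For each type $k$ we construct finitely many problems, called the *offers to $k$*, with two properties:

- every preference in $P(k)$ values one of them at $\max u-g/2$ or more;
- every preference of another type values each of them below its own $\min u$.

Fix $\rho\in P(k)$. The quantities in (3) are continuous in the preferences, and the preferences of the other types form a compact set. So there are tests $(A_0^l,A_1^l)_{l\le m}$, a neighborhood $O$ of $\rho$ in $P(k)$, and $\eta>0$ as follows. Every preference in $O$ strictly prefers $A_0^l$ to $A_1^l$ for all $l$. Every preference of another type strictly prefers $A_1^l$ for some $l$ with $\|\pi(A_1^l)-\pi(A_0^l)\|'\ge\eta$.

Let $Z_l$ be a fair suspense between $A_0^l$ and the choice from $\{A_0^l,A_1^l\}$. The offer announces a best outcome of $k$ with probability $1-\varepsilon$, and leads to each $Z_l$ with probability $\varepsilon/m$.

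A preference in $O$ ends up with $A_0^l$ in both branches of $Z_l$, so the suspense costs it nothing. Its value of the offer is at least $\max u-C\varepsilon$, where $C$ does not depend on the length of the suspense. For a preference of another type, Lemma 2 bounds the value by $\max u'-\varepsilon\tau\eta/m$. Choose $\varepsilon$ small first, and then $\tau$ large. Covering $P(k)$ by finitely many such neighborhoods gives the offers.

*Step 3.* Let $G_1$ be the choice among $x$ and all offers to types other than $\theta$. Consider a fair suspense between $x$ and $G_1$. Preferences in $P(\theta)$ choose $x$ in $G_1$, which gives a).

A preference as in b) has $u\cdot\pi(G_1)\ge V(G_1)\ge u(x)+g/2$. By Lemmas 1 and 2, its value of the suspense is at most $\max u-\tau g\min_h\Lambda^h/4$. For large $\tau$ this is at most $-M$, uniformly by compactness. Idle dates place all the binary choices on a common date. ∎

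**Proof of Theorem 1.** *Necessity.* Suppose $f(\theta_i',\theta_{-i})$ is concentrated on best outcomes of $\theta_i$. Fix preferences of the types $\theta_{-i}$ and their strategies. Let $\mathcal H$ be the set of end-of-date histories of agent $i$ that a fixed preference of type $\theta_i'$ reaches with positive probability.

Consider a preference of type $\theta_i$. We show by backward induction that its value is $\max u$ on $\mathcal H$. This holds at terminal histories. At an earlier history in $\mathcal H$, the message of $\theta_i'$ leads only to histories in $\mathcal H$. There the value is $\max u$, so the beliefs are concentrated on best outcomes. By (E), differences of such beliefs have seminorm zero. That message therefore has value $\max u$, and so does the planned one.

Imitating $\theta_i'$ at date 0 thus pays $\max u+\mathcal N(\bar x|F_0)$. By Lemma 1, the equilibrium payoff is at most $u\cdot f(\theta)+\mathcal N(\bar x|F_0)$. Hence $u\cdot f(\theta)=\max u$, which is (BO).

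*Sufficiency, and parts 2) and 3).* At date 0 the agents report $\hat\theta$. The designer draws $x$ from $f(\hat\theta)$ and draws an agent $j$ uniformly. Agent $j$ is told $(j,x)$, and the others are told $(j,x,\hat\theta)$. Agent $j$ then plays the problem of Lemma 4 for $(\hat\theta_j,x,M)$, and its outcome is implemented. The others hear nothing until the last date. Idle dates give all these problems the same length and the same two choice dates.

The strategies prescribe a true report and, whatever was reported, the consistent plan in the problem. That plan does not depend on beliefs about the others. If all report truthfully, the outcome is $x$ and there is no news after date 0. It remains to check the report.

Fix agent $i$ and a belief about the others' strategies, and condition on $\hat\theta_{-i}$. Let $W$ bound $|U|+|\mathcal N|$ over all preferences and lotteries. If $j\ne i$, her payoff lies in $[-W,W]$. Given $(j,x,\hat\theta_{-i})$, it does not depend on her report, because $j$ does not observe that report. If $j=i$, the truth pays $w(x)$. A lie then pays at most $w(x)$ if $x$ is best, and at most $W-M$ otherwise.

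Let $p_*$ be the least positive probability used by $f$, and take $M>2nW/p_*$. Suppose the lottery under a lie is not concentrated on her best outcomes. Then the lie pays at most $W-Mp_*/n<-W$, which is less than the truth pays. This proves the second case of 3).

Otherwise, by (BO), both reports give lotteries concentrated on her best outcomes. If the others follow their strategies, the truth pays $w(\bar x)$, the highest possible payoff. This proves ex post implementation. If her best outcome is unique, both reports give the same $x$. They then pay the same when $j\ne i$, and the truth pays at least as much when $j=i$. This proves the first case of 3). ∎

**Proof of Proposition 1.** Take one agent, $H=1$, and three outcomes with utilities $2,1,0$ for both of two types. The types have $\Lambda<\Lambda'$. The rule gives the middle outcome $y$ to the first type and the worst outcome to the second. Assumptions (E) and (I) hold, and so does (BO).

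Suppose the rule is implemented with at most one decision date after date 0. At any history at that date which the first type reaches, her message yields $y$ for sure. So every message there has $V\le1$. No further choices follow, so (1) gives $V'\le V$, with equality only if there is no further news. The second type can attain $V'=1$ there, and only by a message that yields $y$ for sure. By imitating the first type at date 0 she therefore obtains $w'(y)$, which exceeds her equilibrium payoff. ∎

**Proof of Proposition 2.** Along any plan, values are still given by (1). Only the evaluation of deviations after date 0 changes. Let $F$ denote the inherited belief.

For necessity, repeat the induction on $\mathcal H$. The message of $\theta_i'$ yields $\max u+\mathcal N(\bar x|F)$. A planned message with lottery $\pi$ yields at most $u\cdot\pi+\mathcal N(\bar x|F)$. So the plan gives $\bar x$ for sure, and the argument concludes as before.

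For sufficiency, use as tests pairs of sure outcomes that two types rank in opposite ways. One offer per type then suffices. At a choice date, option $G$ now yields $V(G)+\mathcal N(\pi(G)|F)$. We check that the choices used in Lemma 4 are optimal for every $F$.

In a test this holds because $\mathcal N(x|F)$ increases with $u(x)$. A type's own offer yields at least $\max u+\mathcal N(\bar x|F)-C\varepsilon$, since $\mathcal N$ is Lipschitz by Lemma 1. For small $\varepsilon$ this beats every non-best outcome. A best outcome, if available, is optimal for every $F$. Finally, take $\tau$ so large that offers to other types have value below $\min u-2W$. They are then never chosen. The lotteries and values are as in Lemma 4, and the rest of the proof is unchanged. ∎

## Appendix C: Proofs for Section 3

Adding constants to the $u^h$ of a type, or multiplying them all by one positive number, changes no choice. By (E) we may therefore assume $\min u^h=0$ for each $h$ and $\sum_h\max u^h=1$. Then $u$ ranges from 0 to 1. All constants, including those in $O(\cdot)$, depend only on the environment and not on $\delta$. Note that $\mathcal N=O(\delta)$ and that $\|\cdot\|$ is $\delta$ times a fixed seminorm.

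### C.1 Proof of Theorem 2: lower bounds

The definition of the seminorm gives $\|d\|\le\frac12\max_h\Lambda^h\sum_xu(x)|d(x)|$. Consider a belief martingale over $S$ dates, and put $q_t=u\cdot\pi_t$. Apply Lemma 3 to each of the martingales $u(x)\pi_t(x)\le q_t$. This gives a constant $C_0$ such that, for all $r\in(0,1]$,
$$\mathbb E\sum_{t=1}^S\|\pi_t-\pi_{t-1}\|\le C_0\delta\sqrt S\Big(r+\sqrt{\log(1/r)}\;\mathbb E(q_S-r)^+\Big). \tag{4}$$

Fix a mechanism that implements $f$ ex post, and a manipulation. Write $x=f(\theta)$ and $x'=f(\theta_i',\theta_{-i})$, so that $u(x')>u(x)$ for type $\theta_i$. Her equilibrium payoff is $w(x)$. Let $\mathcal H$ be the set of end-of-date histories that $\theta_i'$ reaches with positive probability against $\theta_{-i}$. All its terminal histories have outcome $x'$. Values and beliefs below are those of $\theta_i$.

Cut the dates $1,\dots,T$ into at most $D$ blocks, with choices only at the first date of a block. Their lengths satisfy $\sum\sqrt S\le\sqrt{TD}$. At a history in $\mathcal H$ just before a block, the agent can send the message of $\theta_i'$, and she then ends the block in $\mathcal H$. By consistency,
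$$V_{\rm start}\ge\mathbb EV_{\rm end}-\mathbb E\sum_{t\in\text{block}}\|\pi_t-\pi_{t-1}\|, \tag{5}$$
where the beliefs are the martingale induced by that message and her own later plan.

*Part 1).* Use (4) with $r=1$ in (5), and sum over the blocks. At the end of date 0, her value on $\mathcal H$ is at least $u(x')-C_0\delta\sqrt{TD}$. Imitation at date 0 is not profitable, so
$$C_0\delta\sqrt{TD}\ge u(x')-u(x)-O(\delta).$$
This gives $\delta^2TD\ge c$ for small $\delta$.

*Part 2).* Now $u(x)=0$. Put $v_0=u(x')/2$ and $v_*=v_0\exp(-4C_0\delta\sqrt{TD})$. Suppose $\delta^2TD^{1/3}<c$. Then $\delta^2T<c$ and $\delta^2T\cdot\delta\sqrt{TD}<c^{3/2}$. If $c$ is small enough, it follows that
$$C_0\delta\sqrt T\,\Big(1+\sqrt{\log(1/v_*)}\Big)\le\tfrac18. \tag{6}$$

Consider a block of length $S$. Suppose that $V\ge v$ at all histories in $\mathcal H$ at its end, where $v_*\le v\le v_0$. At such a history, $q=u\cdot\pi\ge V\ge v_*$. Apply (4), with $r=q$, to the whole continuation from that history. By (6) its expected news cost is at most $q/8$. Hence
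$$V\ge\max\{v,\tfrac78q\}\ge v+\tfrac12(q-2v)^+ .$$
Next apply (4) to the block itself, with $r=2v$. By (6) its cost is at most $2C_0\delta\sqrt S\,v+\frac18\mathbb E(q-2v)^+$. Then (5) gives
$$V_{\rm start}\ge v\,\big(1-2C_0\delta\sqrt S\big)\ge v\exp\big(-4C_0\delta\sqrt S\big).$$

Start from $v=v_0$ at date $T$ and proceed backward. Since $\sum\sqrt S\le\sqrt{TD}$, the bound never falls below $v_*$. So $V\ge v_*$ on $\mathcal H$ at the end of date 0. As $x$ is worst, Lemma 1 shows that imitation pays at least $v_*+\mathcal N(x|F_0)>w(x)$. This is a contradiction. ∎

### C.2 Proof of Theorem 2: upper bounds

Fix an agent with at least two types, and index her types by $j,k$. Put $\varphi(v)=\min\{v,1-v\}$. We first give each type two different lotteries of every value.

**Lemma 5.** *There are $\alpha_k\in(0,1)$ and $c_1\in(0,1]$ such that, for small $\delta$, there are lotteries $y_k^\pm(v)$, $v\in(0,1)$, with the following properties.*

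*a) $U_k(y_k^\pm(v))=v$ and $v\le u_k\cdot y_k^\pm(v)\le2v$.*

*b) $\|y_k^+(v)-y_k^-(v)\|_k\ge c_1\delta\varphi(v)$.*

*c) If $j\ne k$, $\varepsilon\in(0,1)$ and $\varepsilon\alpha_j\le v\le1-\varepsilon(1-\alpha_j)$, then $U_k(y_j^\pm(v))<1-\varepsilon(1-\alpha_k)$.*

**Proof.** Subtract from $u_k$ its average over $X$, and scale the result to a Euclidean unit vector $e_k$. By (R) these vectors are distinct. For a small fixed $r>0$, the lotteries $\nu_k=\mathrm{Unif}(X)+re_k$ have full support. By the Cauchy–Schwarz inequality, $\alpha_k:=u_k\cdot\nu_k>u_k\cdot\nu_j$ for $j\ne k$.

Take $x$ with $0<u_k(x)<1$, and let $d_k$ be a small positive multiple of $x-u_k(x)\bar x_k-(1-u_k(x))\underline x_k$. Then $u_k\cdot d_k=0$. In a dimension where $u_k^h$ is nonconstant, $d_k$ compares a degenerate distribution with a nondegenerate one, so $\|d_k\|_k>0$. If the multiples are small, then $\nu_k^\pm=\nu_k\pm d_k$ are lotteries, and there is $g>0$ with $u_k\cdot\nu_j^\pm\le\alpha_k-g$ for all $j\ne k$.

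Put $\chi_k(z)=\min\{z/\alpha_k,(1-z)/(1-\alpha_k)\}$, so that $\chi_k\ge\varphi$. Define
$$Y_k^\pm(z)=\chi_k(z)\,\nu_k^\pm+(1-\chi_k(z))\cdot\begin{cases}\underline x_k&\text{if }z\le\alpha_k,\\ \bar x_k&\text{if }z\ge\alpha_k.\end{cases}$$
These paths are Lipschitz on $[0,1]$, and $u_k\cdot Y_k^\pm(z)=z$. By the intermediate value theorem, for each sign there is $z$ with $U_k(Y_k^\pm(z))=v$. Let $y_k^\pm(v)$ be that lottery.

Lemma 1 and the normalization give $\omega_k(\pi)\le C\delta\varphi(u_k\cdot\pi)$. Hence $0\le z-v\le C\delta\varphi(z)$, and so $z-v\le2C\delta\varphi(v)$ for small $\delta$. This proves a), and shows that
$$y_k^\pm(v)=Y_k^\pm(v)+O(\delta\varphi(v)).$$
Since $Y_k^+(v)-Y_k^-(v)=2\chi_k(v)d_k$, part b) follows. In c) we have $\chi_j(v)\ge\varepsilon$. For small $\delta$, therefore,
$$1-U_k(y_j^\pm(v))\ge\chi_j(v)(1-\alpha_k+g)-O(\delta\varphi(v))>\chi_j(v)(1-\alpha_k)\ge\varepsilon(1-\alpha_k).\qquad∎$$

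Fix $\varepsilon_0\in(0,\frac14)$ such that $2\varepsilon_0$ is smaller than every positive number of the form $u_k(x)$ or $1-u_k(x)$. Constants are chosen to work for all agents. The construction uses a number $\varepsilon\le\varepsilon_0$ and a positive integer $b\le2\delta^{-2}$, both set in Step 6.

*Step 1: levels.* Put $\beta=c_1\delta\sqrt b/12\le1$. Choose levels
$$\varepsilon\alpha_k=v_k(0)<v_k(1)<\dots<v_k(L)=1-\varepsilon(1-\alpha_k),$$
equally spaced in log-odds with steps of at most $\beta/2$. This is possible with $L=O(\beta^{-1}\log(1/\varepsilon))$. The derivative of $v$ with respect to its log-odds is $v(1-v)$, and it changes by a factor of at most $e^{\beta/2}<2$ over a step. Writing $l^+=\min\{l+1,L\}$, we get
$$v_k(l^+)-v_k(l)<\beta\varphi(v_k(l^+)).$$

For a sign $s$, say that a problem *gives $k$ the position $(l,s)$* if her lottery in it is $y_k^s(v_k(l))$ and her value is $v_k(l)$. Lemmas 2 and 5 imply two facts.

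**(F1)** If two problems give $k$ the same position, so does any suspense between them.

**(F2)** If two problems give $k$ the positions $(l^+,+)$ and $(l^+,-)$, a fair suspense of length $b$ between them has value less than $v_k(l)$ for her.

*Step 2: every profile of positions can be delivered.* For $\sigma=(l_k,s_k)_k$, define a problem $R(\sigma)$ recursively. The agent names a type $j$.

- If $l_k=L$ for all $k\ne j$, the outcome is drawn from $y_j^{s_j}(v_j(l_j))$ at a single date.
- Otherwise she faces a fair suspense of length $b$ between $R(\sigma^+)$ and $R(\sigma^-)$. Here $\sigma^\pm$ keeps the position of $j$ and moves each $k\ne j$ to $(l_k^+,\pm)$.

In the second case $\sum_kl_k$ increases. So the recursion ends after $O(L)$ rounds.

We claim that $R(\sigma)$ gives each type $k$ the position $(l_k,s_k)$, and argue by backward induction. If $k$ names herself, she gets that position, by Lemma 5 a) in the first case and by (F1) in the second. If she names $j\ne k$, her value is less than $v_k(l_k)$. In the first case this follows from $l_k=L$ and Lemma 5 c), and in the second from (F2). So she names herself.

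*Step 3: values below the worst outcome.* Suppose $G_0$ and $G_1$ give $k$ the positions $(0,+)$ and $(L,+)$. Then $u_k\cdot(\pi(G_1)-\pi(G_0))\ge1-3\varepsilon\ge\frac14$. By Lemma 1, $\|\pi(G_1)-\pi(G_0)\|_k\ge c_2\delta$ for a constant $c_2>0$.

Call an $(\varepsilon,\gamma,S)$-suspense *long* if
$$\gamma S\ge\frac{14}{c_2\delta}\qquad\text{and}\qquad\varepsilon e^{\gamma^2S}\le\tfrac12 .$$
By Lemma 2, a long suspense between $G_0$ and $G_1$ costs type $k$ at least $7\varepsilon$. Her lottery and value in it thus satisfy
$$u_k\cdot\pi\le3\varepsilon,\qquad V\le-4\varepsilon. \tag{7}$$

Let $\sigma^0$ and $\sigma^L$ both give $k$ the position $(l,s)$. Let them give all other types $(0,+)$ and $(L,+)$, respectively. Define the offer $K_k(l,s)$ as the long suspense between $R(\sigma^0)$ and $R(\sigma^L)$. By (F1) it gives $k$ the position $(l,s)$. By (7) every other type has a negative value in it.

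*Step 4: reviewing a report.* Fix a reported type $j$ and an outcome $x$. In the problem $J(l,s)$, the agent either takes one of the offers $K_k(l,s)$, $k\ne j$, or waits. If $l<L$, waiting leads to a fair suspense of length $b$ between $J(l+1,+)$ and $J(l+1,-)$. If $l=L$, waiting yields $x$.

By backward induction, type $j$ always waits and obtains $x$ for sure, because $u_j(x)\ge0$.

Consider a type $k\ne j$ for whom $x$ is not best. Again by backward induction, she takes her own offer, so $J(l,s)$ gives her the position $(l,s)$. Indeed, the other offers have negative value. Waiting is worth less than $v_k(l)$, by (F2) if $l<L$, and because $u_k(x)<1-\varepsilon_0$ if $l=L$.

The *review* $G(j,x)$ is the long suspense between $J(0,+)$ and $J(L,+)$. Type $j$ obtains $x$ for sure in it. For a type $k$ as above and small $\delta$, Lemma 1 and (7) bound the date-0 payoff:
$$V+\mathcal N(\pi|F_0)\le V+u_k\cdot\pi+\mathcal N(\underline x_k|F_0)<w_k(\underline x_k)=\min_Xw_k. \tag{8}$$

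If $f$ avoids the bottom, we omit both long suspenses. Put $\varepsilon=\varepsilon_0$, $K_k(l,s)=R(\sigma^0)$ and $G(j,x)=J(0,+)$. This review is used only when $x$ is not worst for $j$. Type $j$ then still waits, because the offers are worth $v_j(0)<u_j(x)$ to her. Type $k$ still takes her own offer when $l\ge1$, since the others are worth $v_k(0)<v_k(l)$. In $J(0,+)$ all offers coincide. Her date-0 payoff is at most $\varepsilon_0+O(\delta)$, and for small $\delta$
$$\varepsilon_0+O(\delta)<w_k(x')\quad\text{for every outcome $x'$ that is not worst for }k. \tag{9}$$

*Step 5: the mechanism.* At date 0 the agents report $\hat\theta$, and $x=f(\hat\theta)$ is announced. Each agent $i$ for whom $f(\cdot,\hat\theta_{-i})$ is nonconstant is told so, and privately plays $G(\hat\theta_i,x)$. The reviews run in parallel with independent randomization. If nobody takes an offer, the outcome is $x$. Otherwise it is the outcome in the review of the lowest-indexed agent who took one. The strategies prescribe a true report and the consistent plan in any review.

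A truthful agent never takes an offer, whatever the others report. So an agent whose opponents are truthful faces exactly her own review, and the truth pays her $w(f(\theta))$. If she is not reviewed, her report does not affect the outcome. If a lie produces a best outcome, then by (BO) the truth gives her the highest possible payoff. Any other lie is strictly worse than the truth, by (8), or by (9) when $f$ avoids the bottom. The mechanism therefore implements $f$ ex post.

*Step 6: counting dates.* Each path through a review contains at most two long suspenses, and $O(L)$ choices and fair suspenses. Insert idle dates so that all choices fall on multiples of $b+1$. The mechanism then has $O(S+Lb)$ delays and $O(S/b+L)$ decision dates, where $S=0$ if the long suspenses are omitted.

For part 1), take $a\in[1,1/\delta]$ and $b=\lceil(\delta a)^{-2}\rceil$. Then $L=O(a)$. For a constant $C_1\ge1$, there are at most $C_1/(\delta^2a)$ delays and $C_1a$ decision dates. Given $T$ and $D$ as in the theorem with $C\ge C_1^2$, choose $a=\min\{D/C_1,1/\delta\}$. There are then at most $D$ decision dates. The number of delays is at most $C_1^2/(\delta^2D)\le T$ if $a=D/C_1$, and at most $C_1/\delta\le D\le T$ otherwise.

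For part 2), take $a\in[1,\delta^{-1/2}]$ and set
$$b=\lceil\delta^{-2}a^{-4}\rceil,\qquad\gamma=\delta a,\qquad S=\Big\lceil\frac{14}{c_2\delta^2a}\Big\rceil,\qquad\varepsilon=\varepsilon_0e^{-\gamma^2S}.$$
These parameters define a long suspense. Moreover $\log(1/\varepsilon)=O(a)$ and $\beta^{-1}=O(a^2)$, so $L=O(a^3)$. After enlarging $C_1$, there are at most $C_1/(\delta^2a)$ delays and $C_1a^3$ decision dates. Given $T$ and $D$ as in the theorem with $C\ge C_1^2$, choose $a=\min\{(D/C_1)^{1/3},\delta^{-1/2}\}$. There are then at most $D$ decision dates. The number of delays is at most $C_1^{4/3}/(\delta^2D^{1/3})\le T$ if $a=(D/C_1)^{1/3}$, and at most $C_1\delta^{-3/2}\le D\le T$ otherwise. ∎

## References

Abreu, D. and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60.

Ahn, D. S., Mengxi Zhang and Mu Zhang (2026). Mechanism design beyond expected utility: dynamic (in)consistency and full surplus extraction. arXiv:2612.38125. First posted April 2025.

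Dreyfuss, B., O. Heffetz and M. Rabin (2022). Expectations-based loss aversion may help explain seemingly dominated choices in strategy-proof mechanisms. *American Economic Journal: Microeconomics* 14.

Duraj, J. (2018). Mechanism design with news utility. arXiv:1808.04020.

Ely, J., A. Frankel and E. Kamenica (2015). Suspense and surprise. *Journal of Political Economy* 123.

Galperti, S. (2015). Commitment, flexibility, and optimal screening of time inconsistency. *Econometrica* 83.

Gibbard, A. (1973). Manipulation of voting schemes: a general result. *Econometrica* 41.

Kőszegi, B. and M. Rabin (2009). Reference-dependent consumption plans. *American Economic Review* 99.

Mertens, J.-F. and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27.

Moore, J. and R. Repullo (1988). Subgame perfect implementation. *Econometrica* 56.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability* 26.

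O'Donoghue, T. and M. Rabin (1999). Doing it now or later. *American Economic Review* 89.

Rivera Mora, E. and P. Strack (2025). Information without rents: mechanism design without expected utility. Cowles Foundation Discussion Paper 2481.

Satterthwaite, M. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10.

Yu, P. C. (2020). Seemingly exploitative contracts. *Journal of Economic Behavior and Organization* 176.

Zhang, Mengxi and Mu Zhang (2026). A note on robust full-surplus extraction with non-expected-utility buyers. arXiv:2612.32731.
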